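# ONE-STEP RATES OF REDUCED CURVATURE METHODS FOR COMPOSITE FUNCTIONS AND THE QUADRATIC FAMILY

Claude

*Autonomous unpublished manuscript*

Methods which minimize $F(x)=f(x)+h(c(x))$, with $f$ and $c$ smooth and $h$ polyhedral convex, using only reduced curvature information are known to converge two-step superlinearly. This paper asks for which problems, and from what proportion of starting points, the rate is one-step superlinear. The minimizer is assumed to satisfy nondegeneracy, strict complementarity and second order sufficiency conditions, and the surface of nondifferentiability a generic curvature condition. Unit steps are taken, with a curvature matrix which depends smoothly on the current point and whose reduced part is exact at the minimizer.

Suppose the error in the cross curvature has rank one, as it does if the surface is a curve or a hypersurface. Then the directions of the errors are governed by the map $\xi\mapsto\xi^2+\kappa$, where $\kappa$ is computed from derivatives at the minimizer. Every nearby starting point gives a superlinear rate if and only if $\kappa>1/4$. The starting points which fail to do so have positive density if and only if $-2\le\kappa\le1/4$, that is, $\kappa$ lies in the Mandelbrot set, and this density is found explicitly. For higher rank, a sufficient condition for a superlinear rate from every nearby point and a topological obstruction to it are given.

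*Key words:* Composite Functions, Reduced Curvature, Superlinear Convergence, Two-Step Convergence, Successive Quadratic Programming, Quadratic Maps.

*AMS Subject Classification:* 90C30, 90C55, 37E05.

## 1. Introduction

This paper concerns the rate at which reduced curvature methods approach a minimizer $x^*$ of

$$F(x)=f(x)+h(c(x)),\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and $h:\mathbb R^m\to\mathbb R$ is polyhedral convex. With $g=\nabla f$ and $A=[\nabla c_1\cdots\nabla c_m]$, the methods set $x^{(k+1)}=x^{(k)}+\delta^{(k)}$, where $\delta^{(k)}$ is a local minimizer of

$$\Psi(\delta;x^{(k)})=f^{(k)}+\delta^Tg^{(k)}+\tfrac12\delta^TB^{(k)}\delta+h(c^{(k)}+A^{(k)T}\delta).\tag{1.2}$$

In a *reduced curvature method*, $B^{(k)}$ matches the Hessian of the Lagrangian only on the tangent space to the surface of nondifferentiability. Womersley [16] shows that under standard conditions the rate is then two-step superlinear, and that it is one-step superlinear if the equations of the surface are linear. For nonlinear programming, two-step results are due to Powell [13], Coleman and Conn [8] and Nocedal and Overton [12].

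Byrd [5] and Yuan [17] show by example that the rate need not be one-step superlinear. A one-step rate can be obtained with a correction step [6, 7] or by estimating the missing cross curvature [1]. Necessary and sufficient conditions for it are given by Boggs, Tolle and Wang [3], by Womersley [16], and for piecewise linear-quadratic $h$ by Sarabi [15]. These are conditions on the iterates. No earlier result appears to decide, from the data of a problem with a curved surface, whether they hold, or to measure the set of starting points from which they fail.

These questions are treated here when $B^{(k)}$ is a smooth function of $x^{(k)}$, under the assumptions of Section 2 and the curvature condition (3.6). The main result, Theorem 5.1, covers a cross curvature error of rank one, and hence every such problem with $n\le3$. A single number $\kappa$ separates three cases:

- if $\kappa>1/4$, the rate is superlinear from every nearby point;
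- if $-2\le\kappa\le1/4$, it fails to be superlinear from an explicit positive proportion of nearby points;
- if $\kappa<-2$, failures occur arbitrarily close to $x^*$, but their proportion tends to zero.

All three cases occur for the maximum of two quadratics in the plane, and the second persists under perturbation when $-2<\kappa<1/4$. Section 4 gives partial results for arbitrary rank. Section 6 treats quadratic problems, and Section 7 shows that a nonsmooth shift of the reduced Hessian removes the failures.

The analysis passes to the leading homogeneous part of the iteration, a standard device at superattracting fixed points (see Hubbard and Papadopol [11], and Ruggiero [14] for nilpotent derivatives). Mandelbrot sets are known to occur in the global behaviour of Newton's method [9]. Here all the sequences converge, and it is the local rate which is at issue.

## 2. Preliminaries

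The notation follows [16]. The origin is placed at $x^*$, so $x^{(k)}$ is also the error. Norms are Euclidean, and $C$ denotes a positive constant which may change between occurrences. In terms of structure functionals,

$$\partial h(c^*)=\{\lambda_0^*+\Phi^*u:\ u\in U^*\},$$

where $\Phi^*$ is $m\times l^*$ of rank $l^*$ and $U^*\subset\mathbb R^{l^*}$ is a polytope with interior points. Let $\lambda^*=\lambda_0^*+\Phi^*u^*$ satisfy $g^*+A^*\lambda^*=0$, and put

$$L(x)=f(x)+\lambda^{*T}c(x),\qquad r(x)=\Phi^{*T}(c(x)-c^*),\qquad N(x)=A(x)\Phi^*.$$

The surface of nondifferentiability is $\pi^*=\{x:r(x)=0\}$. Let the columns of $Z$ be an orthonormal basis of its tangent space $S=\ker N^{*T}$. Let $W^*=\nabla^2L(0)$, and let $P(x)$ be the orthogonal projection onto $\ker N(x)^T$.

**Assumptions A**

(i) $f$ and $c$ are five times continuously differentiable.

(ii) $N^*$ has rank $l^*$, where $0<l^*<n$, $u^*\in\operatorname{int}U^*$, and $H=Z^TW^*Z$ is positive definite.

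(iii) $B(x)$ is symmetric and three times continuously differentiable near $0$, and $B^*=B(0)$ satisfies $Z^TB^*Z=H$.

(iv) $x^{(k+1)}=T(x^{(k)})$, where $T(x)=x+\delta$ and

$$\begin{bmatrix}B(x)&N(x)\\N(x)^T&0\end{bmatrix}\begin{bmatrix}\delta\\ u-u^*\end{bmatrix}=-\begin{bmatrix}\nabla L(x)\\r(x)\end{bmatrix}.\tag{2.1}$$

For small $x$ this system is nonsingular, and its solution $\delta$ is a strict local minimizer of (1.2) with $B^{(k)}=B(x)$ [16, Lemma 4.1]. Write $\Gamma=ZH^{-1}Z^T$, so that $\Gamma W^*s=s$ for $s\in S$.

The principal example is the *reduced Hessian method* with least squares multipliers,

$$B(x)=P(x)W(x)P(x),\qquad W=\nabla^2L+\sum_j\mu_j\nabla^2r_j,\qquad \mu=-N^+\nabla L.\tag{2.2}$$

Neither $W$ nor $\delta$ requires knowledge of $u^*$. For this method

$$\delta=-N^{+T}r+d,\qquad N^Td=0,\qquad Wd+\nabla L\in\operatorname{range}N.\tag{2.3}$$

The rate is *superlinear* if $x^{(k+1)}=o(\|x^{(k)}\|)$, finite termination being included. Fix a ball about $0$ from which all sequences converge to $0$; one exists by (3.4) below. The *exceptional set* $X$ is the Borel set of starting points $x^{(0)}$ in this ball for which the rate is not superlinear. The *density* of a set $Y$ is

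$$\Theta(Y)=\lim_{\rho\to0}\frac{\operatorname{vol}\{x\in Y:\|x\|\le\rho\}}{\operatorname{vol}\{x:\|x\|\le\rho\}},$$

when the limit exists. For a Borel cone it is the fraction of the unit sphere which the cone occupies.

## 3. Basic estimates

Two results are needed. The first identifies the leading term of a double step. The second shows that double steps preserve a thin cone of directions. The second derivative of $r$ at $0$ is written $r''(\cdot,\cdot)$, and powers of maps denote iterates.

**Lemma 3.1.** *Under assumptions A,*

$$T(x)=Jx+G(x)+O(\|x\|^3),\qquad J=\Gamma(B^*-W^*),\tag{3.1}$$

*where $\operatorname{range}J\subset S\subset\ker J$ and $G$ is a homogeneous quadratic map with*

$$N^{*T}G(x)=\tfrac12r''(x,x)-r''(x,Jx).\tag{3.2}$$

*Moreover*

$$T^2(x)=R(x)+O(\|x\|^3),\qquad R(x)=JG(x)+G(Jx),\tag{3.3}$$

*and the derivative of the remainder in* (3.3) *is $O(\|x\|^2)$.*

**Proof.** The map $T$ is three times continuously differentiable and $T(0)=0$. The linear and quadratic terms of $r(x)+N(x)^T(T(x)-x)=0$ give $N^{*T}J=0$ and (3.2). The linear terms of the first row of (2.1), multiplied by $Z^T$, give $Z^TB^*J=Z^T(B^*-W^*)$. As $Z^TB^*Z=H$, this yields the formula for $J$, and also $JZ=0$. Thus $J^2=0$, so $R$ is the second order Taylor polynomial of $T^2$. □

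Hence for small starting points

$$\|x^{(k+1)}\|\le C\|x^{(k)}\|,\qquad\|x^{(k+2)}\|\le C\|x^{(k)}\|^2,\tag{3.4}$$

and the rate is superlinear if and only if

$$Jx^{(k)}=o(\|x^{(k)}\|).\tag{3.5}$$

These facts are known [3, 12, 16]. If $J=0$ the rate is second order. The rank of $J$ is that of the cross curvature error $Z^T(B^*-W^*)$, and is at most $\min(l^*,n-l^*)$.

Let $V=\operatorname{range}J$ and define $q:V\to V$ by $q(v)=JG(v)$. The *curvature condition* is

$$J\ne0,\qquad q(v)\ne0\quad\text{for all nonzero }v\in V.\tag{3.6}$$

The second fundamental form $\mathrm{II}:S\to S^\perp$ of $\pi^*$ satisfies $N^{*T}\mathrm{II}(v)=-r''(v,v)$, so (3.2) gives $q(v)=-\frac12J\,\mathrm{II}(v)$. Since $J$ maps $S^\perp$ onto $V$, every homogeneous quadratic map of $V$ arises from some form $\mathrm{II}$. For a given $J\ne0$, condition (3.6) can therefore fail only on the proper algebraic set of forms for which the resultant of $q$ vanishes. In this sense it is generic.

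For $x\ne0$ put $\theta(x)=\operatorname{dist}(x,V)/\|x\|$. As $V\subset\ker J$,

$$\|Jx\|\le\|J\|\,\theta(x)\|x\|.\tag{3.7}$$

**Lemma 3.2.** *Under assumptions A and* (3.6) *there are positive constants $\theta_0,\gamma,\rho_0$ such that the following hold whenever $x\neq0$ and $\theta(x)\le\theta_0$.*

(a) *$R(x)\ne0$ and $\theta(R(x))\le\frac12\theta(x)$.*

(b) *If $\|x\|\le\rho_0$, then $\|T^{2j+2}(x)\|\ge\gamma\|T^{2j}(x)\|^2$ for all $j\ge0$, and $\theta(T^{2j}(x))\to0$.*

**Proof.** On $V$ one has $R=q$. By (3.6) and compactness there are $\gamma,\theta_0>0$ such that $\|R(x)\|\ge2\gamma\|x\|^2$ when $\theta(x)\le\theta_0$. By (3.7),

$$\operatorname{dist}(R(x),V)\le\|G(Jx)\|\le C\theta(x)^2\|x\|^2.$$

Reducing $\theta_0$ so that $C\theta_0\le\gamma/2$ proves (a). If $\rho_0$ is small, (3.3) now gives

$$\gamma\|x\|^2\le\|T^2(x)\|\le\tfrac12\|x\|,\qquad\theta(T^2(x))\le\tfrac12\theta(x)+C\|x\|\le\theta_0,$$

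and (b) follows by induction. □

## 4. Escaping and trapped directions

From (3.3), $JR(s)=q(Js)$. Under (3.6) the set $\{s:Js\ne0\}$ is therefore invariant under $R$. Divide it into the *escaping* and *trapped* cones

$$\mathcal E=\{s:Js\ne0,\ \theta(R^j(s))\to0\},\qquad\mathcal K=\{s:Js\ne0\}\setminus\mathcal E.$$

By Lemma 3.2(a), $\mathcal E$ is the increasing union of the open cones

$$\mathcal E_j=\{s:Js\ne0,\ \theta(R^j(s))<\theta_0\}.$$

It is not empty, because $\ker J$ is a proper subspace and so there are points with $Js\neq0$ arbitrarily near any point of $V$.

**Theorem 4.1.** *Let assumptions A and* (3.6) *hold.*

(a) *If $\mathcal K$ is empty, then $X$ is empty.*

(b) *If $\Sigma\subset\mathcal E$ is compact, there is a $\rho>0$ such that $ts\notin X$ for $s\in\Sigma$ and $0<t<\rho$. Hence the upper density of $X$ is at most $\Theta(\mathcal K)$, which is less than $1$.*

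(c) *If $Js\ne0$ and $x^{(0)}=ts$ with $t>0$ small, then $-\log\|x^{(k)}\|$ lies between two positive multiples of $2^{k/2}$. Thus the R-order is exactly $\sqrt2$.*

**Proof.** By (3.3) and induction, for each fixed $j$,

$$t^{-2^j}T^{2j}(ts)\to R^j(s)\quad\text{as }t\downarrow0,\tag{4.1}$$

uniformly for bounded $s$.

Let $x^{(0)}\in X$. By (3.5), some subsequence of $x^{(k)}/\|x^{(k)}\|$, with indices of one parity, tends to a vector $s$ with $Js\ne0$. Suppose $s\in\mathcal E_j$. By (4.1), Lemma 3.2(b) applies to $x^{(k+2j)}$ for a large $k$ in the subsequence. Then $\theta(x^{(k)})\to0$ along that parity, so $s\in V$ and $Js=0$. This contradiction shows that $s\in\mathcal K$, and proves (a).

In (b), $\Sigma\subset\mathcal E_j$ for some $j$. For small $t$, uniformly on $\Sigma$, Lemma 3.2(b) applies both to $x^{(2j)}$ and to $x^{(1)}=tJs+O(t^2)$. So $\theta(x^{(k)})\to0$, and (3.7) gives (3.5). The density bound follows on exhausting the unit vectors of $\mathcal E$ by compact sets, since $\ker J$ has measure zero.

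In (c), Lemma 3.2(b) again applies to $x^{(1)}$, so $\|x^{(k+2)}\|\ge\gamma\|x^{(k)}\|^2$ for odd $k$. Together with the two inequalities (3.4), this gives both bounds. □

The next result shows that $q$ alone can force exceptional points. Its proof is a covering argument of the kind used in [18].

**Theorem 4.2.** *Let assumptions A and* (3.6) *hold. If the Brouwer degree of $q:V\to V$ at the origin is nonzero, then $X$ has points arbitrarily close to $x^*$.*

**Proof.** Let $q_0$ be the minimum of $\|q\|$ and $G_0$ the maximum of $\|G\|$ on the unit sphere of $V$. Put $M=2(G_0+1)/q_0$ and

$$\mathcal P=\{a\in V^\perp:\ 0<\|Ja\|\le\rho,\ \|a\|\le M\|Ja\|\}.$$

This set contains the component of $G(v)$ in $V^\perp$ for every small nonzero $v\in V$.

Let $x=a+t\xi$, where $a\in\mathcal P$, $t=\|Ja\|$, $\xi\in V$ and $\|\xi\|\le\Lambda$. By (3.3),

$$t^{-2}T^2(x)=JG(a/t+\xi)+G(Ja/t)+E,$$

where $\|E\|\le1$ and $\|JE\|\le q_0/2$ if $\rho$ is small, depending on $\Lambda$. Write $T^2(x)=a'+t'\xi'$ with $a'\in V^\perp$, $t'=\|Ja'\|$ and $\xi'\in V$. Then

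$$\tfrac12q_0\le t'/t^2\le C_1,\qquad\|a'\|\le(G_0+1)t^2\le Mt',\qquad\|(t'/t^2)\xi'-q(\xi)\|\le C_1(1+\Lambda),$$

with $C_1$ independent of $\Lambda$. Fix $\Lambda$ so that $q_0\Lambda^2>C_1(1+2\Lambda)$, and take $\rho\le1/C_1$, so that $a'\in\mathcal P$.

Fix $a_0\in\mathcal P$ and $k\ge1$. For $\xi_0,\dots,\xi_{k-1}$ in the ball of radius $\Lambda$, define $a_{j+1}=a'(a_j,\xi_j)$, $t_j=\|Ja_j\|$, $\xi_k=0$ and

$$\Xi_j=(t_{j+1}/t_j^2)\,(\xi'(a_j,\xi_j)-\xi_{j+1}),\qquad 0\le j<k.$$

The map $\Xi$ is continuous on the product of the balls, and $\|\Xi_j-q(\xi_j)\|<q_0\Lambda^2$. At each boundary point some $\|q(\xi_j)\|\ge q_0\Lambda^2$. So the linear homotopy from $\Xi$ to $(q(\xi_0),\dots,q(\xi_{k-1}))$ has no zero on the boundary. Hence $\Xi$ has degree $(\deg q)^k\neq0$, and it has a zero.

Thus the compact set of $\xi_0$ for which the first $k$ double steps from $a_0+t_0\xi_0$ keep $\|\xi_j\|\le\Lambda$ is nonempty. These sets decrease with $k$. A point in their intersection gives a sequence with $0<\|x^{(2j)}\|\le(M+\Lambda)\|Jx^{(2j)}\|$ for all $j$, which violates (3.5). Finally, $a_0$ may be arbitrarily small. □

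## 5. Cross curvature errors of rank one

In this section $J=z\ell^T$ has rank one. Under (3.6) this is automatic if $l^*=1$ or $l^*=n-1$. By Lemma 3.1, $z\in S$ and $\ell=N^*\beta$ for some $\beta$. Put

$$D=\tfrac12\sum_j\beta_j\nabla^2r_j(0).$$

Then (3.2) gives

$$\ell^TG(x)=x^TDx-2(\ell^Tx)\,z^TDx,\tag{5.1}$$

so (3.6) says that $z^TDz\ne0$. Replacing $(z,\ell)$ by $(az,\ell/a)$ multiplies $z^TDz$ by $a$. There is therefore exactly one factorization with $z^TDz=1$, and it is used from now on. Define

$$y=G(z),\qquad\kappa=y^TDy-(y^TDz)^2+y^TDz-2,\qquad p(\xi)=\xi^2+\kappa.\tag{5.2}$$

The number $\kappa$ depends only on the derivatives at $x^*$ of $f$ and $c$ up to order three and of $B$ up to order one.

Let $w=y+(1-y^TDz)z$ and $\Omega=\{\omega:\ell^T\omega=z^TD\omega=0\}$. By (5.1), $\ell^Tw=1$, and also $z^TDw=1$. Every $x$ with $Jx\ne0$ then has unique coordinates $(t,\xi,\omega)$ given by

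$$x=t(w+\xi z+\omega),\qquad t\ne0,\quad\xi\in\mathbb R,\quad\omega\in\Omega.$$

Put $\chi(\omega)=2w^TD\omega+\omega^TD\omega$ and $\zeta(x)=p(\xi)+\chi(\omega)$.

**Lemma 5.1.** *In these coordinates $R(x)=t^2(w+\zeta(x)z)$. Consequently $x\in\mathcal E$ if and only if $p^j(\zeta(x))\to\infty$.*

**Proof.** By homogeneity take $t=1$. Then (5.1) gives

$$\ell^TG(x)=w^TDw+\xi^2-2+\chi(\omega),$$

while $G(Jx)=y=w+(y^TDz-1)z$. Since $w^TDw=y^TDy+1-(y^TDz)^2$, substitution in (3.3) proves the formula. It follows that $R^{j+1}(x)$ is a positive multiple of $w+p^j(\zeta(x))z$. Finally, $\theta(w+\xi z)\to0$ exactly when $|\xi|\to\infty$. □

The actual iteration follows $p$ up to very small errors. Let $(t_j,\xi_j,\omega_j)$ be the coordinates of $x^{(2j)}$, and let a dot denote $\partial/\partial\xi_0$ with $t_0$ and $\omega_0$ fixed. Define $\epsilon_j$ by

$$\xi_1=\zeta(x^{(0)})+\epsilon_0,\qquad\xi_{j+1}=p(\xi_j)+\epsilon_j\quad(j\ge1).\tag{5.3}$$

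**Lemma 5.2.** *Given $\Lambda\ge1$ and $0<\eta<1$ there is a $\rho>0$ with the following property. If $0<|t_0|\le\rho$, $\|\omega_0\|\le\Lambda$ and $|\xi_i|\le\Lambda$ for $0\le i\le j$, then $t_{j+1}\ne0$ and*

$$\|\omega_{j+1}\|,\ |\epsilon_j|,\ |\dot\epsilon_j|\ \le\ \eta^{2^j}.\tag{5.4}$$

*If these hypotheses hold for every $j$, then $x^{(0)}\in X$.*

**Proof.** Consider the set $0<|t|\le\rho$, $|\xi|\le\Lambda$, $\|\omega\|\le\Lambda$. There Lemmas 3.1 and 5.1 give $T^2(x)=t^2(w+\zeta(x)z+E)$, where $E$ and its first derivatives with respect to $(\log|t|,\xi,\omega)$ are $O(|t|)$. So the coordinates of $T^2(x)$ satisfy

$$\log t'=2\log|t|+E_1,\qquad\xi'=p(\xi)+\chi(\omega)+E_2,\qquad\omega'=E_3,\tag{5.5}$$

where the $E_i$ obey the same bounds as $E$. For small $\rho$ one has $0<t'\le2t^2\le\rho$ and $\|\omega'\|\le1$. Hence $x^{(0)},x^{(2)},\dots,x^{(2j)}$ lie in the set, and $|t_i|\le(2\rho)^{2^i}$.

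The Jacobian of (5.5) is bounded on the set, uniformly for small $\rho$. So the derivative of $(\log|t_i|,\xi_i,\omega_i)$ with respect to $\xi_0$ has norm at most $C^i$. The values of $E_2$ and $E_3$ at $x^{(2i)}$, and their derivatives with respect to $\xi_0$, are therefore at most $C^{i+1}(2\rho)^{2^i}$.

Now $\epsilon_0=E_2$, and $\epsilon_j=E_2+\chi(\omega_j)$ for $j\ge1$, where $\chi(0)=0$ and $\omega_j$ is the value of $E_3$ at $x^{(2j-2)}$. Thus each quantity in (5.4) is at most

$$C^{j+1}(2\rho)^{2^{j-1}}\le(C\sqrt{2\rho})^{2^j},$$

with $C\ge1$. This proves (5.4) for small $\rho$.

If the hypotheses hold for every $j$, then $\|Jx^{(2j)}\|/\|x^{(2j)}\|=\|z\|/\|w+\xi_jz+\omega_j\|$ is bounded away from zero, so (3.5) fails. □

For $\kappa\le1/4$ let $b=\frac12(1+\sqrt{1-4\kappa})$, the larger fixed point of $p$. One classical fact is required: *if $\kappa<-2$, the set of real points whose orbits under $p$ do not tend to infinity has Lebesgue measure zero* (Brolin [4], Henry [10]).

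**Theorem 5.1.** *Let assumptions A and* (3.6) *hold, and let $J$ have rank one.*

(a) *If $\kappa>1/4$, then $X$ is empty.*

(b) *If $-2\le\kappa\le1/4$, then $X$ has a density, which lies strictly between $0$ and $1$ and is given by*

$$\Theta(X)=\Theta(\{x:\ell^Tx\ne0,\ |\zeta(x)|\le b\}).\tag{5.6}$$

(c) *If $\kappa<-2$, then $\Theta(X)=0$, but $X$ has points arbitrarily close to $x^*$.*

**Proof.** (a) Since $p(\xi)-\xi\ge\kappa-1/4>0$, every orbit tends to infinity. Lemma 5.1 and Theorem 4.1(a) apply.

(b) Here $1/2\le b\le2$ and $\kappa=b-b^2\ge-b$. So $p$ maps $[-b,b]$ into itself, while all other orbits tend to infinity. By Lemma 5.1 the cone in (5.6) is $\mathcal K$. It has interior points, since $|\zeta|<b$ when $\omega=0$ and $\xi$ is small and nonzero. In view of Theorem 4.1(b), it remains to show that $\mathcal K\setminus X$ has density zero.

Let $I$ be a compact interval not containing $0$, and let $O\subset\Omega$ be compact, with $|\zeta|<b$ for $(\xi,\omega)\in I\times O$. Take any $\tau\in(0,1/4)$ so small that $|\zeta|\le b-5\tau^2$ and $2|\xi|\ge5\tau$ on $I\times O$. For $j\ge1$ put

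$$\tau_j=4\tau^{2^j},\qquad d_j=4^j\tau^{2^j-1},$$

so that $\tau_j\le b$, $\tau_j^2=4\tau_{j+1}$ and $\tau_jd_j=d_{j+1}$. Apply Lemma 5.2 with $\eta=\tau^2$ and with $\Lambda\ge2$ a bound for $I$ and $O$. Its conclusion implies $|\epsilon_j|\le\tau_{j+1}$ and $|\dot\epsilon_j|\le d_{j+1}$.

Fix $0<|t_0|\le\rho$ and $\omega_0\in O$, and define

$$I_1=I,\qquad I_{j+1}=\{\xi_0\in I_j:|\xi_j|\ge\tau_j\}.$$

The claim is that $I_j$ is a union of at most $2^{j-1}$ compact intervals, on which

$$|\xi_j|\le b-\tau_j,\qquad|\dot\xi_j|\ge d_j.\tag{5.7}$$

For $j=1$ this follows from (5.3), the choice of $\tau$, and $|\epsilon_0|,|\dot\epsilon_0|\le\tau^2$. Suppose it holds for $j$. Then $\xi_j$ is monotone on each interval of $I_j$, so each leaves at most two intervals in $I_{j+1}$. On these,

$$-b+\tau_j^2\le p(\xi_j)\le b-2b\tau_j+\tau_j^2\le b-\tau_j^2.$$

Hence $|\xi_{j+1}|\le b-4\tau_{j+1}+|\epsilon_j|\le b-\tau_{j+1}$. Also

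$$|\dot\xi_{j+1}|\ge2\tau_jd_j-|\dot\epsilon_j|\ge d_{j+1}.$$

This proves the claim.

By (5.7) the total length removed from $I$ is at most

$$\sum_{j\ge1}2^{j-1}\frac{2\tau_j}{d_j}=4\tau,$$

and by Lemma 5.2 every remaining $\xi_0$ gives a point of $X$. The volume element is a constant multiple of $|t|^{n-1}dt\,d\xi\,d\omega$. By Fubini's theorem, the points of the cone over $I\times O$ which are not in $X$ have upper density $O(\tau)$. As $\tau$ is arbitrary, they have density zero.

The sets $\xi=0$ and $\zeta=\pm b$ have measure zero. So finitely many such cones cover $\mathcal K$ apart from a cone of arbitrarily small density, and (5.6) follows.

(c) For fixed $\omega$, the inverse image of a null set under $\xi\mapsto p(\xi)+\chi(\omega)$ is null. The fact quoted above and Lemma 5.1 therefore give $\Theta(\mathcal K)=0$. Hence $\Theta(X)=0$ by Theorem 4.1(b).

Now $b>2$ and $b<-\kappa$. Choose $\Lambda\in(b,-\kappa)$, so that $p(0)<-\Lambda$ and $p(\Lambda)>\Lambda$. Take $\eta$ in Lemma 5.2 smaller than the margins in both inequalities. Fix $\omega_0=0$ and any small $t_0\neq0$, and put $I_0=[-\Lambda,\Lambda]$.

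Suppose $I_0\supset\dots\supset I_j$ are compact intervals such that each $\xi_i$ maps $I_i$ onto $[-\Lambda,\Lambda]$. Then $\xi_{j+1}$ is continuous on $I_j$ and takes values below $-\Lambda$ and above $\Lambda$. It therefore maps a compact subinterval $I_{j+1}$ onto $[-\Lambda,\Lambda]$. By Lemma 5.2, any point of $\bigcap I_j$ gives a point of $X$. □

**Remarks.** (i) The interval $[-2,1/4]$ is the intersection of the Mandelbrot set with the real line.

(ii) If $-2<\kappa<1/4$ and $b'$ is slightly less than $b$, then $p$ maps $[-b',b']$ into its interior. Lemma 5.2 then shows that $X$ contains all sufficiently small points of an open cone.

(iii) When $l^*=1$ or $l^*=n-1$, the number $\kappa$ for the method (2.2) varies continuously under perturbations of $f$ and $c$ which are small in $C^3$. So the cases $\kappa>1/4$, $-2<\kappa<1/4$ and $\kappa<-2$ each persist under such perturbations.

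(iv) Along a sequence satisfying the hypotheses of Lemma 5.2 for every $j$,

$$\frac{\|x^{(2j+1)}\|}{\|x^{(2j)}\|}=\frac{\|z\|}{\|w+\xi_jz\|}+o(1).$$

The recurrence (5.3) is thus visible in the error ratios.

## 6. Quadratic problems

When there is one structure functional and the data are quadratic, $\kappa$ has a closed form.

**Lemma 6.1.** *Let assumptions A and* (3.6) *hold for the method* (2.2), *with $l^*=1$ and with $L$ and $r$ quadratic. Then, with $\nu=\ell/\|\ell\|^2$,*

$$y=\nu+2z+2(z^TW^*z)\,\Gamma Dz.\tag{6.1}$$

**Proof.** Rescaling $r$ does not change $T$, so take $r(x)=\ell^Tx+x^TDx$. From (3.1), $J=-\Gamma W^*\nu\ell^T$. Hence $z=-\Gamma W^*\nu$, and the number $a=z^TW^*z$ equals $-\nu^TW^*z$. At $x=tz$,

$$r=t^2,\qquad N=\ell+2tDz,\qquad\nabla L=tW^*z,\qquad W=W^*+2taD+O(t^2).$$

Since $T(tz)=t^2y+O(t^3)$, the vector $d$ in (2.3) is $-tz+t^2(y+\nu)+O(t^3)$. The terms of order $t^2$ in the last two conditions of (2.3) give

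$$\ell^T(y+\nu)=2,\qquad\Gamma W^*(y+\nu)=2a\Gamma Dz.$$

So $y-\nu\in S$, and $y-\nu=\Gamma W^*(y-\nu)=2a\Gamma Dz+2z$. □

The next result puts a curved case beside the linear one of [16, Corollary 6.2].

**Corollary 6.1.** *Let assumptions A hold for the method* (2.2), *with $l^*=1$ and with $L$ and $r$ quadratic. If $\nabla^2r$ is a nonzero multiple of the identity, so that $\pi^*$ is a sphere, then the rate is superlinear from every starting point near $x^*$.*

**Proof.** If $J=0$ the rate is second order. Otherwise (3.6) holds, $D=I/\|z\|^2$ and $\nu^TDz=0$. The Cauchy–Schwarz inequality gives

$$(z^TW^*z)(z^TD\Gamma Dz)\ge(z^TDz)^2=1,\qquad y^TDy\ge(y^TDz)^2.$$

By (6.1), $y^TDz\ge4$. So $\kappa\ge2$ and Theorem 5.1(a) applies. □

**Example 6.1.** Apply the method (2.2) to

$$F(x)=\tfrac12(x_1-x_2)^2+|x_2+x_1^2+\alpha x_2^2|.$$

Assumptions A and (3.6) hold at $0$, with $u^*=0$, $z=(1,0)^T$, $\ell=(0,1)^T$ and $D=\operatorname{diag}(1,\alpha)$. Lemma 6.1 gives $y=(4,1)^T$. Hence

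$$w=(1,1)^T,\qquad\xi=x_1/x_2-1,\qquad\kappa=\alpha+2.$$

The rate is superlinear from every nearby point exactly when $\alpha>-7/4$. For $-4\le\alpha\le-7/4$,

$$\Theta(X)=\frac{\arctan(b+1)+\arctan(b-1)}{\pi},\qquad b=\tfrac12\left(1+\sqrt{-7-4\alpha}\right).$$

As $\alpha$ decreases, the density jumps from $0$ to about $0.165$ at $\alpha=-7/4$, rises to about $0.648$ at $\alpha=-4$, and then drops back to $0$. If $\alpha=-2$ and $x^{(0)}$ is small with $|\xi_0|\le1/2$, then $\xi_j\to0$, so the error ratio on every second step tends to $1/\sqrt2$.

**Example 6.2.** Let $x_1$, $x_2$ and $\alpha$ be complex, so that $n=4$. Take

$$F=\tfrac12|x_1-x_2|^2+|\operatorname{Re}r|+|\operatorname{Im}r|,\qquad r=x_2+x_1^2+\alpha x_2^2,\qquad B(x)=P(x)\,\nabla^2f\,P(x).$$

Assumptions A hold with $l^*=2$, and $Jx=(x_2,0)$. By (3.2), the second component of $G(x)$ is $x_1^2-2x_1x_2+\alpha x_2^2$. At $x=(v,0)$ the normal step is $(0,-v^2)+O(|v|^3)$ and the tangential step is $-v(1,-2v)/(1+2v)$. Thus $G(v,0)=(2v^2,v^2)$ and

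$$R(x)=\left(x_1^2-2x_1x_2+(\alpha+2)x_2^2,\ x_2^2\right).$$

In the variable $\xi=x_1/x_2-1$ this is $\xi\mapsto\xi^2+\alpha$. So $\mathcal K$ is the cone over the filled Julia set of that polynomial, and every quadratic filled Julia set arises in this way.

Here $q(v)=v^2$ has degree $2$. By Theorem 4.2, $X$ is nonempty for every $\alpha$ and every $B(x)$ satisfying A(iii) with the same $B^*$. This includes the method (2.2).

## 7. A shifted method

It is well known that a two-step superlinear rate becomes one-step if the iterates approach $x^*$ tangentially (see [2]). Example 6.2 shows that a smooth change of $B(x)$ which keeps $B^*$ cannot always bring this about. A shift which vanishes more slowly does so, and needs no further evaluations.

**Theorem 7.1.** *Let* A(i)–(iii) *hold and let $0<\varepsilon<\sqrt2-1$. In* (2.1) *replace $B(x)$ by $B(x)+\sigma(x)P(x)$, where*

$$\sigma(x)=(\|P(x)\nabla L(x)\|+\|r(x)\|)^\varepsilon.$$

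*Then there is a constant $C$ such that every sequence started near $x^*$ converges and satisfies $\|x^{(k+1)}\|\le C\|x^{(k)}\|^{1+\varepsilon}$ for all $k$, with at most one exception.*

**Proof.** By A(ii), the derivative of $(P\nabla L,r)$ at $0$ is injective. So $\sigma(x)$ lies between two positive multiples of $\|x\|^\varepsilon$.

Let $\delta$ be the unshifted step and $\delta+d$ the shifted one, so that the new point is $x^+=T(x)+d$. Subtracting the two systems gives

$$N^Td=0,\qquad P(B+\sigma P)d=-\sigma P\delta.$$

Hence $\|d\|$ lies between two positive multiples of $\sigma\|P\delta\|$. Put $\phi(x)=\|N^{*T}x\|$. By Lemma 3.1, both $T(x)$ and $P(x)\delta+x$ are $O(\phi(x)+\|x\|^2)$. So there are constants $\gamma_1,C_1>0$ such that, for small $x$,

$$2\gamma_1\|x\|^{1+\varepsilon}-C_1\phi(x)\le\|x^+\|\le C_1(\|x\|^{1+\varepsilon}+\phi(x)),\qquad\phi(x^+)\le C_1\|x\|^2.\tag{7.1}$$

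The last inequality comes from the second row of (2.1). It follows that $x^{(k+1)}=O(\|x^{(k)}\|)$ and $x^{(k+2)}=O(\|x^{(k)}\|^{1+\varepsilon})$, so the sequence stays small and converges.

Call step $k$ *long* if $\|x^{(k+1)}\|\ge\gamma_1\|x^{(k)}\|^{1+\varepsilon}$. After a long step, (7.1) and $2/(1+\varepsilon)>1+\varepsilon$ give

$$C_1\phi(x^{(k+1)})\le C\|x^{(k+1)}\|^{2/(1+\varepsilon)}\le\gamma_1\|x^{(k+1)}\|^{1+\varepsilon}.$$

By (7.1), step $k+1$ is then long and also satisfies the required bound. Steps which are not long satisfy the bound by definition. Only the first long step can be an exception. □

**Remark.** The Q-order $1+\varepsilon$ can be made arbitrarily close to $\sqrt2$, the R-order found for the unshifted method in Theorem 4.1(c).

## 8. Nonlinear programming problems

The proofs use the function $h$ only through the system (2.1). Consider a nonlinear programming problem at a solution where the active gradients are linearly independent and strict complementarity and second order sufficiency hold. Let $r$ be the vector of active constraints and $L$ the Lagrangian at the optimal multipliers. The local successive quadratic programming step is again given by (2.1), so all the results hold for it under the same conditions on smoothness and on $B(x)$. For instance, Theorem 5.1 covers problems satisfying (3.6) with one active constraint or one degree of freedom, and Corollary 6.1 covers the minimization of a quadratic on a sphere.

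Matrices $B^{(k)}$ which depend on earlier iterates, such as quasi-Newton updates or Hessians formed with the multipliers of the previous subproblem, are not covered. Neither are line searches. When $J$ has rank two or more, Theorems 4.1 and 4.2 give one-sided criteria, and a full classification is not claimed.
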